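\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\reg}{\mathcal{R}}
\newcommand{\walks}{\mathcal{W}}
\newcommand{\itin}{\mathcal{I}}
\newcommand{\lst}{\mathcal{L}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rsum}{r^{\mathrm{sum}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{When One Order of Communication Dominates Another in Relay Assisted Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two terminals exchange memoryless sources through a relay with side information, using the four links finitely many times in a prescribed order. We show that one order is at least as good as another, for all finite-alphabet sources and distortion functions, exactly when it contains every time-respecting walk of the other that ends at a terminal. If a walk is missing, the ratio of the sum rates is unbounded. The criterion extends to all tree networks, and a variant holds up to a constant factor on every network. Among orders that let each terminal reach the other, the same criterion governs lossless exchange through the relay. The lossless sum rates of two such orders differ by at most a factor of two, and each of the two schemes of Rezagah and Erkip can lose a factor arbitrarily close to two to the other.
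\end{abstract}

\section{Introduction}

Consider terminals $A$ and $B$ that observe $X^n$ and $Y^n$ and want to reproduce each other's observations. All communication passes through a relay $R$, which observes $Z^n$ and has no demand of its own. Rezagah and Erkip \cite{RE} studied two orders of communication for this problem. In \emph{DSC/delivery}, both terminals speak and then the relay answers. In \emph{two cascaded rounds}, information travels from $A$ to $B$ and back. They gave inner and outer bounds for each order, and argued from two extreme rate regimes that neither dominates the other.

One can use the links in many other orders, and any number of times. We call such an order a \emph{schedule}, and we settle the question of dominance for every pair of schedules. The answer is in terms of \emph{walks}, the routes along which a schedule lets information travel. For lossy reproduction, $\tau$ dominates $\sigma$ if and only if $\tau$ has every walk of $\sigma$ that ends at a terminal. One missing walk can raise the sum rate by an arbitrary factor, however many other messages $\tau$ has.

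Our main result concerns lossless exchange, for schedules that let each terminal reach the other. If the relay has no side information, forwarding Slepian--Wolf bin indices \cite{SW} is optimal and the order is irrelevant. With side information, we show that every walk ending at a terminal matters. More strongly, prescribe two cost functions with values in $[0,1]$ and infimum zero, one nonincreasing in the set of walks ending at $A$ and the other in the set of walks ending at $B$. There is then a single source on which, within a suitable rate budget, the normalized uplink rates needed by every such schedule approximate the prescribed costs.

Our problem is related to several earlier ones. Kaspi \cite{Kaspi} found the rate-distortion region for two terminals, and Su and El Gamal \cite{SuElGamal} studied exchange through a broadcasting relay. For two terminals, Ma and Ishwar observed that interaction does not help lossless reproduction \cite{MI08}, and proved that two messages can beat one by an unbounded factor in lossy reproduction \cite{MI10}. Rey Vega et al.\ \cite{RPH} remark that different orders generally give different regions in their three-terminal problem, and analyze one fixed order.

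The closest work in method is that of Bafna et al.\ \cite{BGGS} and Golowich and Sudan \cite{GS}. They place a correlated string at the end of a pointer chase \cite{NW} to separate numbers of rounds in two-party common randomness generation, and we borrow this idea. We also borrow from \cite{BJKS} the idea of measuring information under a product distribution in order to control a correlated one. The additional difficulty in lossless exchange is that each terminal must learn everything the other has, so the large tables of a pointer chase cannot be private. We give these tables to both terminals, and use pointers of four different lengths to keep either terminal from answering for the other.

Section~\ref{setup} gives the model and two lemmas. Sections~\ref{lossy} and \ref{lossless} prove outer and inner bounds for lossy reproduction and for lossless exchange. Section~\ref{discussion} treats lossless sum rates and returns to the two schemes of \cite{RE}.

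\section{Problem Set-Up}\label{setup}

\subsection{System Model}

A \emph{network} is a loopless directed graph on $\nu$ nodes together with a set of demands $(s,t)$, $s\ne t$. Node $v$ observes $X_v^n$, and the source is i.i.d.\ over time. For each demand $(s,t)$, the \emph{receiver} $t$ must reproduce $X_s^n$ within a given average distortion, under a single-letter distortion function $d_{st}(x_s,\hat x)$. All alphabets are finite. The network is a \emph{tree} if its underlying undirected graph is a tree. The \emph{relay network} of \cite{RE} has links $AR,BR,RA,RB$, demands $(A,B)$ and $(B,A)$, and sources $X,Y,Z$ at $A,B,R$.

A \emph{schedule} $\sigma$ is a finite sequence of links. In slot $i$, the tail of the $i$th link sends its head a message from a fixed finite set. The message is a function of the sender's source block and of the messages it has received so far. At the end, each receiver decodes from its own block and its received messages. The rate $r_e$ of link $e$ is $1/n$ times the total logarithmic size of its message sets.

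A rate vector is achievable if, for every $\delta>0$ and all large $n$, some code meets the rates and distortions within $\delta$. We write $\reg_\sigma$ for the set of achievable vectors and $\rsum_\sigma$ for the least achievable sum rate, which is $\infty$ if $\reg_\sigma$ is empty. \emph{Lossless exchange} means the relay network with Hamming distortion zero at both terminals. In this case we write $\reg^0_\sigma$ and $r^0_\sigma$. The two schemes of \cite{RE} are
\[
\mathrm{DSCD}=(AR,BR,RA,RB),\qquad \mathrm{TCR}=(AR,RB,BR,RA).
\]

A \emph{walk} of $\sigma$ is a nonempty subsequence in which each link starts where the previous one ends, as in temporal networks \cite{KKK}. We name a walk by its sequence of nodes, and its length is its number of links. An \emph{itinerary} of $\sigma$ is a subsequence $v_0\cdots v_h$, $h\ge1$, of the nodes of some walk, such that $v_{j-1}\ne v_j$ for all $j$ and $v_h$ is a receiver. Let $\itin(\sigma)$ be the set of itineraries and $\walks(\sigma)$ the set of walks ending at receivers. In the relay network, $\walks_A(\sigma)$ and $\walks_B(\sigma)$ are the sets of walks ending at $A$ and at $B$.

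On a tree, any walk from $u$ to a neighbor $v$ uses the link $uv$. Hence a walk in $\walks(\sigma)$ is an itinerary of $\tau$ only if it is a walk of $\tau$. Since every itinerary lies on a walk ending at a receiver, on a tree we have
\begin{equation}\label{tree}
\itin(\sigma)\subseteq\itin(\tau)\iff\walks(\sigma)\subseteq\walks(\tau).
\end{equation}

\subsection{Notation}

Logarithms are to base two. Our sources depend on an integer $k\to\infty$. All $O(\cdot)$, $o(\cdot)$ and $\poly(k)$ estimates are uniform in the blocklength, the code, and the schedule whose rates are being bounded below.

For $U$ with values in $\mathcal U$, the \emph{deficiency} of $U$ given $W$ is $\Delta(U|W)=\log|\mathcal U|-H(U|W)$. For any event $\mathcal E$, data processing gives
\begin{equation}\label{dp}
D(P\|P')\ge P(\mathcal E)\log\frac1{P'(\mathcal E)}-1.
\end{equation}
Take $P'$ to make $U$ uniform and independent of $W$. Then any list $\lst(W)\subseteq\mathcal U$ of expected size at most $L<|\mathcal U|$ satisfies
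\begin{equation}\label{list}
\Pr[U\in\lst(W)]\le\frac{\Delta(U|W)+1}{\log(|\mathcal U|/L)}.
\end{equation}

We often use the standard \emph{conditioning rule} (see \cite{AC}): if $M$ is a function of $(W,U)$, then $I(U;U'|W,M)\le I(U;U'|W)$. Likewise, variables that are conditionally independent given $W$ remain so when we also condition on a function of $W$ and one of them.

Given a string $F_0\in\bits^{\ell_0}$ and maps $F_j:\bits^{\ell_{j-1}}\to\bits^{\ell_j}$, all called \emph{tables}, define the \emph{pointers} $Q_0=F_0$ and $Q_j=F_j(Q_{j-1})$. We write $Q_{<j}=(Q_0,\dots,Q_{j-1})$.

A set of messages is \emph{closed} if, with each message, it contains all earlier messages received by its sender. Fix a schedule and nodes $v_0,\dots,v_h$ with $v_{j-1}\neq v_j$. Let $\Pi_j$ be the set of messages that do not end any walk whose sequence of senders contains $v_0\cdots v_j$ as a subsequence. These sets increase with $j$ and have three properties.
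\begin{itemize}
\item[(C1)] $\Pi_j$ is closed.
\item[(C2)] $\Pi_0$ contains no message sent by $v_0$. For $j\ge1$, every message of $\Pi_j$ sent by $v_j$ lies in $\Pi_{j-1}$.
\item[(C3)] If no walk visits $v_0,\dots,v_h$ in order, then $\Pi_h$ contains all messages, and $\Pi_{h-1}$ contains all messages received by $v_h$.
\end{itemize}
For (C1), extend a walk by one message. For (C2), if a walk has last sender $v_j$ and its senders contain $v_0\cdots v_{j-1}$, then they contain $v_0\cdots v_j$, because $v_{j-1}\ne v_j$. Property (C3) follows from the definition.

\subsection{Two Lemmas}

The first lemma is the usual step in a pointer chase.

\begin{lemma}\label{lookup}
Let $F:\bits^m\to\bits^\ell$ and $Q\in\bits^m$ be conditionally independent given $W$, where $m,\ell\ge k$. If $\Delta(F|W)\le\poly(k)$ and $\Delta(Q|W)=o(m)$, then $\Delta(F(Q)|W,Q)=o(\ell)$.
\end{lemma}

\begin{IEEEproof}
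Let $\lst(w)=\{x:\Delta(F(x)|W=w)>1\}$. By subadditivity of entropy, its expected size is at most $\Delta(F|W)$. Thus \eqref{list} gives $\Pr[Q\in\lst(W)]=o(1)$. By conditional independence, $\Delta(F(Q)|W,Q)\le1+\ell\Pr[Q\in\lst(W)]$.
\end{IEEEproof}

The second lemma says that a value planted at an unknown address goes unnoticed, and that the correlation it creates remains unused. A subscript $e\in\bits$ on an information quantity refers to the law $P_e$.

\begin{lemma}\label{plant}
Fix $\gamma>0$ and let $k\le\lambda\le(1-\gamma)m$. Let $S:\bits^m\to\bits^\lambda$, let $Q\in\bits^m$, and let $V\in\bits^\lambda$ be a function of $W$. Suppose two laws of $(W,S,Q)$ satisfy
\begin{equation}\label{density}
P_1=2^\lambda\,\one\{S(Q)=V\}\,P_0 .
\end{equation}
Suppose that under $P_0$ the variables $S$ and $Q$ are conditionally independent given $W$, with $\Delta_0(Q|W)=o(m)$ and $\Delta_0(S|W)\le\poly(k)$. Then:
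\begin{itemize}
\item[(a)] The two laws of $(W,Q)$ are at total variation distance $o(1)$.
\item[(b)] If also $\Delta_1(S|W)\le\poly(k)$, then $I_1(S;Q|W)\ge(1-o(1))\lambda$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Put $\beta_e(w,x)=2^\lambda P_e[S(x)=V\,|\,W=w]$ and
\[
\lst_e(w)=\big\{x:|\sqrt{\beta_e(w,x)}-1|>1/k\big\},
\]
with an empty list if $P_e(w)=0$. Subadditivity of entropy and the inequality $D(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2$ give
\[
\sum_x\big(\sqrt{\beta_e(w,x)}-1\big)^2\le2^\lambda\,\Delta_e(S|W=w).
\]
So whenever $\Delta_e(S|W)\le\poly(k)$, the list $\lst_e(W)$ has expected size at most $L=2^\lambda\poly(k)$ under $P_e$. For large $k$ we have $\log(2^m/(kL))\ge\gamma m/2$.

(a) By \eqref{list}, $P_0[Q\in\lst_0(W)]=o(1)$. By \eqref{density} and conditional independence, the laws of $(W,Q)$ satisfy $P_1(w,x)=\beta_0(w,x)P_0(w,x)$. Off the list, $\beta_0\ge1-2/k$. The distance is therefore at most $2/k+o(1)$.

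(b) Replace $\lst_1(w)$ by the empty list whenever its size exceeds $kL$. Under $P_1$ this happens with probability at most $1/k$. By \eqref{list}, $Q$ lies in the modified list with probability $o(1)$ under $P_0$, and by (a) also under $P_1$. Hence the event
\[
\mathcal E=\{S(Q)=V,\ Q\notin\lst_1(W)\}
\]
has $P_1(\mathcal E)=1-o(1)$. Since $\beta_1\le4$ off the list, $\mathcal E$ has probability at most $4\cdot2^{-\lambda}$ under the law $P_1(w)P_1(s|w)P_1(x|w)$. Now apply \eqref{dp}.
\end{IEEEproof}

\section{Lossy Reproduction}\label{lossy}

In this section the network is arbitrary.

\subsection{Outer Bound}

\begin{theorem}\label{lossyouter}
Let $v_0\cdots v_h\in\itin(\sigma)$ and $C\ge1$. There are a source, distortion functions and distortion levels such that $\rsum_\sigma<\infty$, and $\rsum_\tau>C\,\rsum_\sigma$ for every schedule $\tau$ with $v_0\cdots v_h\notin\itin(\tau)$.
\end{theorem}

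\begin{IEEEproof}
Let $t=v_h$ and choose a demand $(s,t)$. For each source letter, draw independent uniform tables $F_0,\dots,F_h$ with $\ell_0=\dots=\ell_{h-1}=k$ and $\ell_h=k^3$. Put $Q=Q_h$. Independently draw a uniform table $S:\bits^{k^3}\to\bits^{k^2}$ and a fair bit $E$, called the \emph{flag}. If $E=1$, overwrite $S(Q)$ by the zero string.

Node $v_j$ observes $F_j$, and node $s$ observes $S$ in addition to any other tables it holds. The demand $(s,t)$ has distortion $\one\{S(\hat x)\ne0\}$, where $\hat x\in\bits^{k^3}$, and level $1/2$. All other distortion functions are zero. Under $\sigma$, the nodes pass the pointers along a walk visiting $v_0,\dots,v_h$, and $t$ outputs $Q$. Thus $\rsum_\sigma\le|\sigma|k$.

Now take a code for $\tau$ with sum rate $r\le C|\sigma|k+1$ and message set $\Pi$. It suffices to show that its distortion is $1-o(1)$.

Let $N$ be a uniform index in $\{1,\dots,n\}$, independent of the sources and flags. Let $G$ consist of $N$, the flags of the other letters, and all tables of those other letters whose flag is $1$. Let $P_e$ be the law given $E_N=e$. From now on, tables and pointers refer to letter $N$, and $U$ denotes all tables of that letter. Then \eqref{density} holds with $V=0$ and $\lambda=k^2$. Under $P_0$, the source blocks of the nodes are conditionally independent given $G$, and $U$ is uniform and independent of $G$.

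Given all flags and all letters with flag $1$, the remaining letters are independent. Their mutual informations with $\Pi$ therefore sum to at most $nr$. Since $\Pr[E_N=0]=1/2$,
\begin{equation}\label{lossycost}
I_0(U;\Pi|G)\le2r.
\end{equation}

For the analysis, append two messages: $t$ sends its reproduction $\hat X_N$ to $s$, and $s$ sends $S(\hat X_N)$ to a dummy node. Neither message enters $t$, so there is still no walk visiting $v_0,\dots,v_h$ in order. Define the sets $\Pi_j$ for this extended schedule. By \eqref{lossycost}, under $P_0$ every table has deficiency at most $\poly(k)$ given $G$, any messages and any pointers. By the conditioning rule, the blocks of the nodes remain independent given $G$, a closed set of messages and an initial segment of the pointers.

We claim that
\begin{equation}\label{lossyclaim}
\Delta_0(Q_j|G,\Pi_j,Q_{<j})=o(\ell_j),\qquad0\le j\le h.
\end{equation}
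By (C1) and (C2), $\Pi_0$ is a function of $G$ and the blocks of the nodes other than $v_0$. This proves the case $j=0$. For $j\ge1$, the induction hypothesis and Lemma~\ref{lookup} with $W=(G,\Pi_{j-1},Q_{<j-1})$ give $\Delta_0(Q_j|G,\Pi_{j-1},Q_{<j})=o(\ell_j)$. By (C1) and (C2), $\Pi_j$ is a function of $G$, $\Pi_{j-1}$ and the blocks of the nodes other than $v_j$. These blocks are conditionally independent of $Q_j$. Replacing $\Pi_{j-1}$ by $\Pi_j$ therefore leaves the deficiency unchanged, which proves \eqref{lossyclaim}.

By (C3), $W=(G,\Pi_h,Q_{<h})$ contains $S(\hat X_N)$. Since $s\ne t$, Lemma~\ref{plant}(a) applies and gives
\[
P_1[S(\hat X_N)=0]\le P_0[S(\hat X_N)=0]+o(1).
\]
Under $P_0$, the variables $S$ and $\hat X_N$ are conditionally independent given $(G,\Pi)$. Hence $I_0(S;\hat X_N)\le2r$ by \eqref{lossycost}. If they were independent, the event $S(\hat X_N)=0$ would have probability $2^{-k^2}$. So \eqref{dp} gives $P_0[S(\hat X_N)=0]\le(2r+1)/k^2=o(1)$, and the distortion is $1-o(1)$.
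\end{IEEEproof}

\subsection{Inner Bound}

\begin{theorem}\label{lossyinner}
If $\itin(\sigma)\subseteq\itin(\tau)$, then $\rsum_\tau\le(\nu-1)\rsum_\sigma$ for all sources and distortions. If the network is also a tree, then $\reg_\sigma\subseteq\reg_\tau$.
\end{theorem}

\begin{IEEEproof}
Take a code for $\sigma$ and discard the messages that lie on no walk ending at a receiver. No decoder and no remaining message depends on them.

We assign arrival times in $\tau$ to the remaining messages, in their original order. For a message $\mu$ from $u$ to $v$, let $\theta'$ be the latest arrival time of an earlier message received by $u$, or $0$ if there is none. Let $\theta(\mu)$ be the earliest slot in which a walk of $\tau$ from $u$ to $v$, using only slots after $\theta'$, can end. Put $\theta(\mu)=\infty$ if there is no such walk.

Tracing back the latest arrivals gives a walk $u_0\cdots u_j$ of $\sigma$ that ends with $\mu$. The time $\theta(\mu)$ results from taking the earliest arrival in $\tau$ from $u_0$ to $u_1$, then from $u_1$ to $u_2$, and so on. This walk of $\sigma$ extends to a receiver, so by hypothesis some walk of $\tau$ visits $u_0,\dots,u_j$ in order. The earliest arrivals are no later than those visits. Hence $\theta(\mu)<\infty$.

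Forward each $\mu$ along a walk attaining $\theta(\mu)$, with cycles removed, and concatenate messages that share a slot. Every sender has its inputs in time. Each message crosses at most $\nu-1$ links, and on a tree it crosses only its original link.
\end{IEEEproof}

Combining the two theorems with \eqref{tree} gives the classification.

\begin{corollary}\label{lossycor}
On a tree, and in particular in the relay network, $\reg_\sigma\subseteq\reg_\tau$ for all sources and distortions if and only if $\walks(\sigma)\subseteq\walks(\tau)$. If this inclusion of walks fails, no constant $C$ satisfies $\rsum_\tau\le C\,\rsum_\sigma$ for all sources and distortions.
\end{corollary}

\section{Lossless Exchange}\label{lossless}

We now work in the relay network. A schedule is \emph{connected} if it has the walks $ARB$ and $BRA$, as it must in order to exchange independent nonconstant sources. An \emph{$A$-profile} is a function $f$ from the connected schedules to $[0,1]$ such that $\inf f=0$ and
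\[
\walks_A(\sigma)\subseteq\walks_A(\tau)\ \Longrightarrow\ f(\tau)\le f(\sigma).
\]
A \emph{$B$-profile} is defined in the same way using $\walks_B$. Fix an $A$-profile $f$, a $B$-profile $g$, $\epsilon\in(0,1)$ and $C\ge2$. We construct one source whose outer and inner bounds follow these profiles for all connected schedules at once.

\emph{Locks.} Let $w=v_0\cdots v_h$ be a walk ending at a terminal, so that $v_{h-1}=R$. Let $V\in\bits^\lambda$. A \emph{lock on $w$ with value $V$} is generated as follows. Draw independent uniform tables $F_0,\dots,F_h$ with $\ell_h=\lambda$, and put $S=F_h$ and $Q=Q_{h-1}$. Draw an independent flag $E\in\bits$ with $\Pr[E=0]=p$. If $E=1$, overwrite $S(Q)$ by $V$.

Only $v_0$ observes $F_0$. For $j\ge1$, the table $F_j$ is observed by the relay if $v_j=R$, and by \emph{both terminals} otherwise. For $j<h$, the length of a pointer depends on the link that it is meant to cross:
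\begin{equation}\label{lengths}
\ell_j=k,\ k^2,\ k^3,\ k^4\quad\text{when}\quad v_jv_{j+1}=AR,\ BR,\ RB,\ RA,\quad\text{respectively.}
\end{equation}
Thus the questions meant for $A$ will be too long for $B$ to receive, and the answers expected from $B$ will be too long for $A$ to send.

\emph{The source.} Let $J=\lceil2/\epsilon\rceil$. For $a=1,\dots,J$, let $\mathcal M_a$ be the set of minimal elements, in the subsequence order, of the nonempty set $\{\sigma:f(\sigma)<a/J\}$. Higman's lemma \cite{Higman} states that every set of finite words over a finite alphabet has finitely many such minimal elements. So $\mathcal M_a$ is finite.

Terminal $B$ observes independent uniform \emph{secrets} $K_1,\dots,K_J$ of $k^2/p$ bits each. We share them as in \cite{BL}. Independently for each $a$ and each $\sigma'\in\mathcal M_a$, split $K_a$ into shares indexed by $\walks_A(\sigma')$, uniform subject to having modulo-two sum $K_a$. Each share is the value of its own lock on the corresponding walk, generated with fresh randomness.

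Independently, $A$ observes $J$ secrets of $k/p$ bits each, which are shared and locked in the same way using $g$ and $\walks_B$. One letter of $(X,Y,Z)$ consists of the secrets and tables observed by the respective nodes.

Let $\Lambda$ be the total length of the walks of all locks. It depends only on $f$, $g$ and $J$. Choose $p$ so that $1/p$ is an integer and $4\Lambda p\le\epsilon$, and set
\[
\rho=(\rho_{AR},\rho_{BR},\rho_{RA},\rho_{RB})=(Jk/p,\ Jk^2/p,\ 2\Lambda k^4,\ 2\Lambda k^3).
\]
The first two entries are the rates needed to send the secrets directly.

\subsection{Outer Bound}

\begin{theorem}\label{outer}
For all large $k$, the following holds for every connected schedule $\tau$. If $r\in\reg^0_\tau$ and $r\le C\rho$ componentwise, then
\[
r_{AR}\ge(g(\tau)-\epsilon)\rho_{AR},\qquad r_{BR}\ge(f(\tau)-\epsilon)\rho_{BR}.
\]
\end{theorem}

\begin{IEEEproof}
We first bound $r_{BR}$. Put $\lambda=k^2/p$ and $\kappa=\lfloor Jf(\tau)\rfloor$. We may assume $\kappa\ge1$, since otherwise $f(\tau)<\epsilon$.

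For $a\le\kappa$ and $\sigma'\in\mathcal M_a$ we have $f(\sigma')<f(\tau)$. Hence some walk in $\walks_A(\sigma')$ is missing from $\tau$. For each such pair $(a,\sigma')$, select the lock of one missing walk. Let $q$ be the number of selected locks, so that $\kappa\le q\le\Lambda$.

Let $K=(K_1,\dots,K_\kappa)$. Let $O$ consist of all other secrets and the values and tables of all unselected locks. One share is withheld from each splitting of $K_1,\dots,K_\kappa$, so $K$ is independent of $O$. Given $O$, the value of each selected lock is a known translate of its secret.

A \emph{cell} is a selected lock at one of the $n$ letters. Order the cells arbitrarily. For a cell $c$, let $T_c$ be its tables observed by terminals, $Z_c$ its tables observed by the relay, and $E_c$ its flag. Write $\bT,\bZ,\bE$ for the collections over all cells. Then $X^n$ is a function of $(\bT,O^n)$, $Y^n$ is a function of $(\bT,O^n,K^n)$, and $Z^n$ is a function of $(\bZ,O^n)$. The cells are independent given $(O^n,K^n,\bE)$.

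Consider a code with rates $r_e\le C\rho_e+1$ on each link $e$. Keep only the messages on walks ending at $A$, and call this closed set $\Pi$. If the distortion is small enough, Fano's inequality gives $H(K^n|X^n,\Pi)\le n$.

\emph{Step 1: little correlation can remain.} Given its value $V$, the tables of a lock have density
\[
p+(1-p)2^\lambda\one\{S(Q)=V\}
\]
relative to the uniform law. This density is at most $2^\lambda$, and its average over $V$ is $1$. For each secret, bound the densities of all but one of its selected locks by $2^\lambda$, and average the remaining density over the secret. Given $O$, the selected tables of one letter therefore have density at most $2^{(q-\kappa)\lambda}$. The uniform law is a product law, so
\[
I(\bT;\bZ|O^n)\le n(q-\kappa)\lambda.
\]
Now condition on the messages of $\Pi$ in order. By the conditioning rule, messages from $A$ and $R$ do not increase this mutual information. A message from $B$ increases it by at most its length. Consequently
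\begin{align}
I(\bT;\bZ|O^n,K^n,\bE,\Pi)&\le I(\bT;\bZ|O^n,\Pi)+H(K^n|\bT,O^n,\Pi)+H(\bE)\nonumber\\
&\le n\big[(q-\kappa)\lambda+r_{BR}+1+q\big].\label{upper}
\end{align}

\emph{Step 2: reduction to one cell.} Fix a selected lock, with walk $v_0\cdots v_h$. Let $c$ be its cell at an independent uniform letter $N$. As in Kaspi's converse \cite{Kaspi}, we reveal the past of one side and the future of the other:
\[
G=\big(N,\ O^n,\ K^n,\ (E_{c'})_{c'\ne c},\ T_{<c},\ Z_{>c}\big),\qquad \bar T=T_{\ge c},\qquad\bar Z=Z_{\le c}.
\]
Both terminals' blocks are functions of $(G,\bar T)$, and the relay's block is a function of $(G,\bar Z)$.

Let $P_e$ be the law given $E_c=e$. Tables and pointers now refer to cell $c$. Its value $V$ is a function of $G$, and \eqref{density} holds. Under $P_0$, its tables are uniform and independent of $G$ and of the other cells. Moreover, $\bar T$ and $\bar Z$ are conditionally independent given $G$ under $P_0$.

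For any sets of messages $\Pi',\Pi''$ and $e\in\bits$,
\begin{align}
I_e(T_c;\Pi''|G,\bar Z,\Pi')&\le\frac1{pn}H(\Pi''|\Pi',\bZ,O^n,K^n),\label{costT}\\
I_e(Z_c;\Pi''|G,\bar T,\Pi')&\le\frac1{pn}H(\Pi''|\Pi',\bT,O^n,K^n).\label{costZ}
\end{align}
To get \eqref{costT}, expand $I(\bT;\Pi''|\Pi',\bZ,O^n,K^n,\bE)$ by the chain rule in increasing order of cells. Keep the $n$ terms belonging to the fixed lock, and use $\Pr[E_c=e]\ge p$. Expanding over $\bZ$ in decreasing order gives \eqref{costZ}.

The right sides are at most $\poly(k)$, as is the total length of the pointers. Hence under $P_0$ every table of cell $c$ has deficiency at most $\poly(k)$ given $G$, any messages and any pointers. The same holds for $S$ under $P_1$, because $\Delta_1(S|G,\bar Z)\le\lambda$.

\emph{Step 3: the address stays unknown.} Define $\Pi_j\subseteq\Pi$ from $v_0,\dots,v_h$. We show by induction that
\begin{equation}\label{claim}
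\Delta_0(Q_j|G,\Pi_j,Q_{<j})=o(\ell_j),\qquad0\le j\le h-1.
\end{equation}
We work under $P_0$ throughout this step. By the conditioning rule, $\bar T$ and $\bar Z$ are independent given $G$, any closed set of messages and any initial segment of the pointers.

For $j=0$, the set $\Pi_0$ is a function of the blocks of the two nodes other than $v_0$. The string $F_0$ is independent of these blocks and $G$, so the deficiency is zero.

Let $j\ge1$. We first choose a closed set $\Pi'$, with $\Pi_{j-1}\subseteq\Pi'\subseteq\Pi_j$, such that
\begin{equation}\label{before}
\Delta_0(Q_{j-1}|G,\Pi',Q_{<j-1})=o(\ell_{j-1}).
\end{equation}
If $v_j\ne A$, take $\Pi'=\Pi_{j-1}$. If $v_j=A$, add to $\Pi_{j-1}$ all messages of $\Pi_j$ on the links $RB$ and $BR$. The resulting set is closed, because by (C2) all $AR$ messages of $\Pi_j$ already lie in $\Pi_{j-1}$. In this case
\[
\Delta_0(Q_{j-1}|G,\Pi',Q_{<j-1})\le\Delta_0(Q_{j-1}|G,\Pi_{j-1},Q_{<j-1})+I_0(Z_c;\Pi'|G,\bar T,\Pi_{j-1}).
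\]
Indeed, conditioning on $\bar T$ can only increase the left side. It leaves the first term on the right unchanged, since $F_{j-1}$ belongs to the relay. Given $\bar T$, all pointers are functions of $Z_c$, and the inequality follows from the chain rule. The messages of $B$ are determined by $Y^n$ and the $RB$ messages. So \eqref{costZ} bounds the last term by $r_{RB}/p=O(k^3)$. Since $\ell_{j-1}=k^4$, we obtain \eqref{before}.

One of $F_{j-1},F_j$ belongs to $\bar T$ and the other to $\bar Z$. Lemma~\ref{lookup} and \eqref{before} therefore give
\[
\Delta_0(Q_j|G,\Pi',Q_{<j})=o(\ell_j).
\]
It remains to replace $\Pi'$ by $\Pi_j$. We use (C1) and (C2) in each of three cases.
\begin{itemize}
\item If $v_j=R$, the added messages come from terminals. They are functions of $(G,\Pi',\bar T)$, and $\bar T$ is conditionally independent of $Q_j$. The deficiency does not change.
\item If $v_j=A$, the added messages are on the link $RA$. They are functions of $(G,\Pi',\bar Z)$, and again the deficiency does not change.
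\item If $v_j=B$, the added messages come from $A$ and $R$. Conditioning on $\bar Z$, as we did on $\bar T$ above, shows that the deficiency increases by at most $I_0(T_c;\Pi_j|G,\bar Z,\Pi')$. The relay's messages are determined by $Z^n$ and the uplink messages. So \eqref{costT} bounds the increase by $r_{AR}/p=O(k)$, whereas $\ell_j=k^2$.
\end{itemize}
This proves \eqref{claim}.

\emph{Step 4: almost all the correlation remains.} The walk $v_0\cdots v_h$ is missing from $\tau$ and the network is a tree, so (C3) applies. Thus $\Pi_{h-1}$ contains every message received by $A$. Being closed, it equals $\Pi$. With $W=(G,\Pi,Q_{<h-1})$, Steps 2 and 3 verify all hypotheses of Lemma~\ref{plant}, taking $m=\ell_{h-1}\ge k^3$ and $\gamma=1/2$. The conditioning rule and that lemma give
\[
I_1(T_c;Z_c|G,\Pi)\ge I_1(T_c;Z_c|W)\ge I_1(S;Q|W)\ge(1-o(1))\lambda.
\]
This holds for each selected lock. By the chain rule, summing over all $nq$ cells,
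\[
I(\bT;\bZ|O^n,K^n,\bE,\Pi)\ge\sum_cI(T_c;Z_c|O^n,K^n,\bE,\Pi,T_{<c},Z_{>c})\ge nq(1-p)(1-o(1))\lambda.
\]
Comparison with \eqref{upper} yields
\begin{equation}\label{final}
r_{BR}\ge(\kappa-qp-o(1))\lambda.
\end{equation}
Since $qp\le1/4$, for large $k$ this is at least $(Jf(\tau)-2)\lambda\ge(f(\tau)-\epsilon)\rho_{BR}$. The bound passes from codes to achievable vectors.

For $r_{AR}$, use the secrets of $A$, with $\lambda=k/p$, and the messages on walks ending at $B$. Steps 1, 2 and 4 are symmetric in the terminals. Step 3 applies as written, because it does not use which terminal ends the walk.
\end{IEEEproof}

\begin{remark}
Some budget such as $r\le C\rho$ is necessary. With unlimited downlinks, the relay can send $Z^n$ to both terminals. Every connected schedule then attains the cut-set uplink rates $H(X|Y,Z)$ and $H(Y|X,Z)$.
\end{remark}

\subsection{Inner Bound}

\begin{theorem}\label{inner}
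For all large $k$ and every connected schedule $\sigma$,
\[
\big((g(\sigma)+\epsilon)\rho_{AR},\ (f(\sigma)+\epsilon)\rho_{BR},\ \rho_{RA},\ \rho_{RB}\big)\in\reg^0_\sigma.
\]
\end{theorem}

\begin{IEEEproof}
Terminal $A$ needs the secrets of $B$ and the strings $F_0$ observed only by $B$. These strings are forwarded along $BRA$ at rate at most $\Lambda k^2$. The secrets $K_a$ with $a\le Jf(\sigma)$ are also forwarded, at rate at most $f(\sigma)\rho_{BR}$.

For every other $a$, the schedule $\sigma$ has a subsequence $\sigma'\in\mathcal M_a$, and hence has all its walks. For each lock belonging to $(a,\sigma')$, the nodes pass the pointers along its walk, and $A$ computes $S(Q)$. The modulo-two sum of these entries equals $K_a$ unless one of the flags is $0$. Terminal $B$ corrects this estimate by forwarding a Slepian--Wolf bin index of $K_a^n$ along $BRA$. By Fano's inequality, the corrections need total rate at most $J+\Lambda p\cdot k^2/p=J+\Lambda k^2$.

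The other direction is handled in the same way, and messages sharing a slot are concatenated. By \eqref{lengths}, the pointers of both directions together use rates at most $\Lambda k$, $\Lambda k^2$, $\Lambda k^3$ and $\Lambda k^4$ on $AR$, $BR$, $RB$ and $RA$. Hence
\[
r_{BR}\le f(\sigma)\rho_{BR}+3\Lambda k^2+J\le(f(\sigma)+4\Lambda p)\rho_{BR}\le(f(\sigma)+\epsilon)\rho_{BR},
\]
and likewise $r_{AR}\le(g(\sigma)+\epsilon)\rho_{AR}$. Finally, $r_{RA}\le\Lambda k^4+O(k^2)$ and $r_{RB}\le\Lambda k^3+O(k)$.
\end{IEEEproof}

\begin{corollary}\label{losslesscor}
For connected schedules $\sigma$ and $\tau$, the following are equivalent:
\begin{itemize}
\item[(i)] $\walks(\sigma)\subseteq\walks(\tau)$.
\item[(ii)] $\reg^0_\sigma\subseteq\reg^0_\tau$ for every source.
\item[(iii)] There is a constant $C$ such that, for every source, $r\in\reg^0_\sigma$ implies $Cr\in\reg^0_\tau$.
\end{itemize}
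\end{corollary}

\begin{IEEEproof}
Corollary~\ref{lossycor} shows that (i) implies (ii), which implies (iii). Suppose (i) fails, say $w\in\walks_A(\sigma)\setminus\walks_A(\tau)$, and let $C\ge2$. Take $f(\cdot)=\one\{w\notin\walks_A(\cdot)\}$, $g=0$ and $\epsilon<1/(C+1)$. By Theorem~\ref{inner}, $r=(\epsilon\rho_{AR},\epsilon\rho_{BR},\rho_{RA},\rho_{RB})\in\reg^0_\sigma$. Since $Cr\le C\rho$ and $C\epsilon<1-\epsilon$, Theorem~\ref{outer} gives $Cr\notin\reg^0_\tau$.
\end{IEEEproof}

\section{Discussion}\label{discussion}

We examine two cases more closely: the sum rate in lossless exchange, and the schedules that use each link once.

\subsection{Case 1: Lossless Sum Rate}

The unbounded gap in Corollary~\ref{losslesscor} concerns rate vectors. For the sum rate, forwarding limits the gap to a factor of two, and this limit is sharp. Let $h_\sigma(u,v)$ be the greatest length of a walk of $\sigma$ from $u$ to $v$, or $0$ if there is none.

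\begin{theorem}\label{two}
Let $\sigma$ and $\tau$ be connected. Then $r^0_\tau\le2r^0_\sigma$ for every source. If $h_\sigma(u,v)>h_\tau(u,v)$ for some node $u$ and terminal $v$, there are sources for which $r^0_\tau/r^0_\sigma$ is arbitrarily close to $2$.
\end{theorem}

\begin{IEEEproof}
Every achievable vector has $r_{RA}\ge H(Y|X)$ and $r_{RB}\ge H(X|Y)$. Forwarding bin indices attains the sum rate $2H(Y|X)+2H(X|Y)$ on any connected schedule. This proves the first claim.

For the second, assume by symmetry that $v=A$. Let $v_0\cdots v_h$ be a longest walk of $\sigma$ from $u$ to $A$, and fix $p\in(0,1/2)$. The source consists of one uniform secret $V$ observed by $B$, and one lock on this walk with value $V$. In place of \eqref{lengths}, take
\[
\ell_j=k\quad(j<h-1),\qquad\ell_{h-1}=k^2,\qquad\lambda=\lfloor(1-p)k^2\rfloor.
\]
Passing the pointers and forwarding a correction, as in Theorem~\ref{inner}, gives
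\[
r^0_\sigma\le k^2+O(k)+2(1+p\lambda)\le(1+2p+o(1))k^2.
\]

For $\tau$, it suffices to consider codes of sum rate at most $3k^2$. Repeat the proof of Theorem~\ref{outer} with $q=\kappa=1$ and $O$ empty, making one change. In the definition of $\Pi_j$, let either terminal match each terminal $v_i$ with $i\ge1$.

Property (C1) still holds, and $\Pi_0$ is unchanged. The argument for (C2) now shows that $\Pi_j\setminus\Pi_{j-1}$ contains only messages from the relay when $v_j$ is a terminal, and only messages from terminals when $v_j=R$. Step 3 therefore holds with $\Pi'=\Pi_{j-1}$, and passing to $\Pi_j$ never changes the deficiency. In particular, \eqref{lengths} is not needed.

A message into $A$ outside $\Pi_{h-1}$ would end a walk of $\tau$ from $u$ to $A$ of length at least $h$. There is no such walk, so again $\Pi=\Pi_{h-1}$. Step 4 applies with $m=k^2$ and $\gamma=p$, and \eqref{final} gives $r_{BR}\ge(1-p-o(1))\lambda$.

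It remains to bound $r_{RA}$. Let $T$ denote the tables observed by terminals. Given $E=0$, the secret $V$ is independent of $T$. Given $E=1$, the tables are independent and uniform, $V=S(Q)$, and $Q$ is uniform given $T$. With $Q'$ an independent uniform address, the collision bound and Jensen's inequality give
\[
H(V|T,E=1)\ge-\log\Pr[S(Q)=S(Q')]\ge-\log(2^{-k^2}+2^{-\lambda})\ge\lambda-1.
\]
Thus $r_{RA}\ge H(Y|X)\ge H(V|T,E)\ge\lambda-1$. Altogether,
\[
\frac{r^0_\tau}{r^0_\sigma}\ge\frac{(2-p)(1-p)}{1+2p}-o(1).
\]
Let $k\to\infty$ and then $p\to0$.
\end{IEEEproof}

For example, $t$ repetitions of DSCD have $h(A,A)=2t$. So for every $t\ge1$, there are sources on which one more repetition nearly halves the lossless sum rate.

\subsection{Case 2: Each Link Used Once}

If each link is used once, the possible walks ending at a terminal are
\[
RA,\ RB,\ ARA,\ ARB,\ BRA,\ BRB,\ RBRA,\ RARB,\ ARBRA,\ BRARB.
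\]
A schedule containing $RBRA$ has none of $BRB$, $RARB$ and $BRARB$. The other seven walks all belong to TCR, so TCR dominates that schedule. Symmetrically, a schedule containing $RARB$ is dominated by the mirror image of TCR. Every remaining schedule has only walks of length at most two from this list, and is dominated by DSCD. None of these three schedules contains all the walks of another. Up to equivalence, the schemes of \cite{RE} are therefore exactly the undominated ones among the $24$ orders.

We also have
\[
h_{\mathrm{TCR}}(A,A)=4>2=h_{\mathrm{DSCD}}(A,A),\qquad h_{\mathrm{DSCD}}(B,B)=2>0=h_{\mathrm{TCR}}(B,B).
\]
Hence each scheme can beat the other in sum rate by an arbitrary factor in lossy reproduction, and by a factor arbitrarily close to two in lossless exchange.

At zero Hamming distortion, the outer bounds in Remark~1 and Theorem~3 of \cite{RE} reduce to the four cut-set bounds, which hold for every schedule. Corollary~\ref{losslesscor} shows that, for either scheme, these bounds are not tight within any factor independent of the source.

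\section{Conclusion}

We have shown that dominance between schedules in interactive relay assisted source coding is the same as inclusion of their walks ending at terminals. For connected schedules this remains true in lossless exchange, where every pair of profiles is approximately realized, within a rate budget, by some source. Our sources have very large alphabets, and we do not determine the region of a general source. Open questions include the classification for binary or Gaussian sources, and the worst lossless sum-rate ratio for pairs of schedules not covered by Corollary~\ref{losslesscor}(i) or by the second part of Theorem~\ref{two}.

\end{document}
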